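\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\spn}{span}

\title{Tight Average-Radius List-Recovery Bounds for Low-Rate Linear Codes
with Input Lists of Size Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well linear codes of low rate can be list-recovered, in the
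average-radius sense, from input lists of size two. Let $\Phi$ be the piecewise
linear function with $\Phi\big((1-\frac1j)(2^j-1)\big)=2^j$ for $j=1,2,\dots$. We show
that long random Reed--Solomon (RS) codes of rate $R$, over exponentially large
fields of characteristic two, are list-recoverable with output list size $L$ up to
average radius $1-\Phi(RL)/(L+1)-o(1)$. The same holds for explicit folded RS codes in
characteristic two as the folding parameter grows. Conversely, for linear codes
over any field, $\Phi(RL)$ cannot be lowered by more than a factor $1-6R$. For
infinitely many pairs $(R,L)$, which reach every linear piece of $\Phi$, it cannot be
lowered at all.

For the ordinary radius we find the exact optimum when $3\mid L$ and
$R\le 3/(4L+6)$. This disproves a conjecture of Chen and Zhang. The average-radius
bounds extend to input lists that are affine $\F_2$-subspaces of any fixed
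dimension. The extremal lists are cubes glued along a tree, and the proof of their
optimality uses a supermodular function defined in an exterior algebra.
\end{abstract}

\section{Introduction}

The $[n,k]$ Reed--Solomon (RS) code over $\F_q$ with distinct evaluation points
$\alpha_1,\dots,\alpha_n$ consists of the vectors $(f(\alpha_1),\dots,f(\alpha_n))$
with $\deg f<k$. More generally, by a \emph{linear code} we mean an $\F_q$-subspace
$\cC\subseteq(\F_q^s)^n$, for some $s\ge1$. Its rate is $\dim\cC/(sn)$. Allowing
$s>1$ lets us treat folded RS codes \cite{GR08} alongside ordinary ones.

Given \emph{input lists} $S_1,\dots,S_n$, the \emph{agreement} of a codeword $c$ is
the fraction of $i\in[n]$ with $c(i)\in S_i$. The code is
\emph{$(\rho,\ell,L)$-list-recoverable} if, for all input lists of size at most $\ell$,
at most $L$ codewords have agreement at least $1-\rho$. It is \emph{average-radius}
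$(\rho,\ell,L)$-list-recoverable \cite{RW18} if, for all such lists, any $L+1$
distinct codewords have average agreement less than $1-\rho$. The second property
implies the first. The case $\ell=1$ is list-decoding.

\paragraph{List-Decodability of RS Codes.}
For $\ell=1$ the best possible trade-off is known. For long codes of rate $R$ it is
the generalized Singleton bound $(1-\rho)(L+1)=1+RL$ of Shangguan and Tamo
\cite{ST20}. Brakensiek, Gopi, and Makam \cite{BGM23} proved that generic RS codes
attain it.

\paragraph{List-Recoverability of RS Codes.}
Guo, Li, Shangguan, Tamo, and Wootters \cite{GLSTW24} used tree packings to show that,
for fixed $\delta>0$, there are $(1-\eps,\ell,L)$-list-recoverable RS codes with
\begin{equation}\label{eq:glstw}
L=\left\lceil\frac{(1+\delta)\ell}{\eps}\right\rceil-1
\qquad\text{and}\qquad
R=\Omega_\delta\!\left(\frac{\eps}{\sqrt{\ell}\,(\log(1/\eps)+1)}\right).
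\end{equation}
They left the limits of list-recovery of RS codes as an open question. Much has been
learned since. For arbitrary codes over large alphabets the optimal trade-off is
$(1-\rho)(L+1)=\ell+RL$ \cite{BCPZ26}. Linear codes are worse. At radius $1-R-\eta$
they need $L\ge\ell^{\Omega(R/\eta)}$ \cite{CZ25,LMS25,LS25}, and random RS codes achieve
$L\le(\ell/(R+\eta))^{O(1+R/\eta)}$ \cite{BCDZ26a}.

Exact results for linear codes are scarce. Chen and Zhang \cite[Conjecture 3.6]{CZ25}
conjectured that for $L+1=\ell^a$, folded RS codes with large folding parameter come
arbitrarily close to the radius
\begin{equation}\label{eq:cz}
\rho=\frac{L+1-\ell}{L+1}\left(1-\frac{aR}{a-1}\right).
\end{equation}
This is known for $(\ell,L)=(2,3)$ \cite{CZ25} and for $\rho=0$
\cite{CCSZ26,BCDZ26a}. The general trade-off is posed as an open question in
\cite[Section 1.3]{BCDZ26a}.

\paragraph{Motivating question.}
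Consider the regime of \eqref{eq:glstw}, where the radius is $1-\eps$ and the output
list size is proportional to $1/\eps$. What is the best rate of an RS code, or of any
linear code, including the leading constant? We answer this for the average radius
when $\ell=2$, the first case beyond list-decoding.

\subsection{Contributions}

Let $A_L(\cC)$ be the largest possible sum of the agreements of $L+1$ distinct
codewords with input lists of size at most two. Thus $\cC$ is average-radius
$(\rho,2,L)$-list-recoverable if and only if $(1-\rho)(L+1)>A_L(\cC)$. Let
$\Phi:[0,\infty)\to[2,\infty)$ be the piecewise linear function with vertices
$\big((1-\frac1j)(2^j-1),\,2^j\big)$ for $j\ge1$. The first few are
\[
(0,2),\qquad(\tfrac32,4),\qquad(\tfrac{14}3,8),\qquad(\tfrac{45}4,16),
\qquad(\tfrac{124}5,32).
\]

\paragraph{RS codes in characteristic two.}
Our main theorem holds for every rate and every output list size.

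\begin{theorem}[List-recovery of RS codes from pairs]\label{thm:main}
Let $L\ge1$, and let $q$ be a power of two.
\begin{enumerate}[(a)]
\item Choose $\alpha_1,\dots,\alpha_n\in\F_q$ uniformly and independently. With
probability at least $1-(n^2+k^2L\,3^{(L+1)n})/q$, these points are distinct and the
$[n,k]$ RS code $\cC$ they define satisfies
\[
A_L(\cC)\le\Phi\big((k+L)L/n\big).
\]
\item Every $s$-folded RS code $\cC$ over $\F_q$ of rate $R$, with $s\ge L$, satisfies
$A_L(\cC)\le\Phi\big(\frac{s}{s-L+1}RL\big)$.
\end{enumerate}
\end{theorem}

\paragraph{A matching bound for all linear codes.}
Call a pair $(R,L)$ \emph{aligned} if either $3\mid L$ and $0<RL\le\frac32$, or there
are integers $j\ge2$ and $a,b\ge0$, not both zero, with
\[
L=a(2^j-1)+b(2^{j+1}-1)\qquad\text{and}\qquad
\frac1R=a\,\frac{j}{j-1}+b\,\frac{j+1}{j}.
\]
The values of $RL$ at aligned pairs are dense in $[0,\infty)$.

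\begin{theorem}[Optimality of $\Phi$]\label{thm:lower}
Fix $R\in(0,1)$ and $L\ge1$. Every linear code $\cC$ of length $n$ and rate at least
$R$, over any finite field, satisfies
\[
A_L(\cC)\ge(1-6R)\,\Phi(RL)-O_{R,L}(1/n).
\]
If $(R,L)$ is aligned, then $A_L(\cC)\ge\Phi(RL)-O_{R,L}(1/n)$.
\end{theorem}

So at aligned pairs, the optimal average radius of long linear codes is exactly
$1-\Phi(RL)/(L+1)$. In particular, we obtain the leading constant in
\eqref{eq:glstw} for $\ell=2$.

\begin{corollary}\label{cor:rate}
Fix $\delta>0$, let $\eps\to0$, and put $L=\lceil2(1+\delta)/\eps\rceil-1$. The
supremum of the $R$ for which there are arbitrarily long average-radius
$(1-\eps,2,L)$-list-recoverable linear codes of rate at least $R$ is
\[
(1+o(1))\,\frac{\Phi^{-1}(2+2\delta)}{2+2\delta}\,\eps,
\]
and RS codes achieve it. For $\delta\le1$ the constant is $\frac{3\delta}{4(1+\delta)}$.
For $\delta<\frac12$ the same statement holds for ordinary list-recovery.
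\end{corollary}

\paragraph{The ordinary radius.}
Let $\rho^*(R,L)$ be the supremum of the $\rho$ for which there are arbitrarily long
$(\rho,2,L)$-list-recoverable linear codes of rate at least $R$. Theorem~\ref{thm:main}
bounds $\rho^*$ from below. We can match this exactly in one range, and to within
$1/(L+1)$ at the vertices of $\Phi$.

\begin{theorem}\label{thm:ordinary}
\begin{enumerate}[(a)]
\item If $3\mid L$ and $0<R\le\frac{3}{4L+6}$, then
$\rho^*(R,L)=1-\dfrac{2+\frac43RL}{L+1}$.
\item If $j,N\ge2$, $L=N(2^j-1)$, and $R=\frac{j-1}{jN}$, then
$1-\dfrac{2^j}{L+1}\le\rho^*(R,L)\le1-\dfrac{2^j-1}{L}$.
\end{enumerate}
\end{theorem}

Part (a) disproves the conjecture of Chen and Zhang. Take $\ell=2$, $L=15$, and
$0<R\le1/22$. Then \eqref{eq:cz} predicts $(1-\rho)(L+1)=2+\frac{56}{3}R$, whereas the
optimum is $2+20R$. The conjecture fails in the same way for $L=2^a-1$ with any even
$a\ge4$, since then $\frac43L>\frac{a}{a-1}(L-1)$.

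\paragraph{Generalization to affine lists.}
In characteristic two, a pair of symbols is an affine line over $\F_2$. Our
average-radius results hold for input lists that are affine $\F_2$-subspaces of any
fixed dimension $v$, with vertices $\big((1-\frac vj)(2^j-1),2^j\big)$ for $j\ge v$
(Theorems~\ref{thm:affine} and~\ref{thm:affine-lower}). We do not obtain a tight
bound for unrestricted lists of size $\ell\ge3$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Exact trade-offs for long codes with input lists of size two. The first row
concerns arbitrary codes, and the others concern linear codes.}
\begin{tabular}{|l|l|l|c|}
\hline
 & Radius & Range & Optimal $(1-\rho)(L+1)$\\
\hline\hline
\cite{BCPZ26} & ordinary & $L\ge2$ & $2+RL$\\
\hline
\cite{CZ25} & ordinary & $L=3$, $R\le1/2$ & $2+4R$\\
\hline
\cite{CCSZ26} & ordinary & $L=2^j-1$, $R\uparrow1-1/j$ & $2^j$\\
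\hline
Thm.~\ref{thm:ordinary} & ordinary & $3\mid L$, $R\le3/(4L+6)$ & $2+\frac43RL$\\
\hline
Thms.~\ref{thm:main}, \ref{thm:lower} & average & $(R,L)$ aligned & $\Phi(RL)$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Upper bounds on list sizes.}
The closest work is that of Brakensiek, Chen, Dhar, and Zhang \cite{BCDZ26a}. They
apply an entropic Brascamp--Lieb inequality to the uniform distribution on the
output list, which is tight when the list is one cube. They also prove a
``remainder'' inequality that captures the list-decoding argument of \cite{CZ25}.
Our extremal lists consist of many small cubes, and neither inequality is tight for
them. Theorem~\ref{thm:cubes} is the replacement. Hair and Sahai \cite{HS26} obtain
output lists of size close to $\ell/\eps$ for random linear codes of fixed dimension,
whose rate tends to zero.

\paragraph{Lower bounds on list sizes.}
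Building a bad list from subset sums of codewords with prescribed zeros is the idea
of \cite{CZ25,LS25}, where a single box is used. We glue several boxes together.

\paragraph{From codes to subspaces.}
The reduction in Section~\ref{sec:codes} follows the framework of Levi, Mosheiff, and
Shagrithaya \cite{LMS25} and of \cite{BCDZ26b}. These works relate the local
properties of random RS codes, random linear codes, and subspace designs. We give
short direct proofs of the statements we need, at the cost of a large field for RS
codes. The only coding-theoretic result we import is the subspace design bound of
Guruswami and Kopparty \cite{GK16}.

\paragraph{Combinatorial tools.}
Passing to an exterior algebra is in the spirit of algebraic shifting \cite{Kal02}.
The chain of subspaces in Section~\ref{sec:cubes} is a Harder--Narasimhan-type
filtration \cite{HN75}, the linear analogue of Fujishige's lexicographically optimal
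base \cite{Fuj80}. The ratio $(2^j-1)/j$, which governs $\Phi$, also occurs in
Frankl's theorem on traces of finite sets \cite{Fra83}.

\subsection{Technical Overview}

\paragraph{Trees of cubes.}
A codeword can be made to vanish on about $Rn$ coordinates of our choice. Take $j$
independent codewords and $j$ disjoint blocks of about $Rn/(j-1)$ coordinates, and let
each codeword vanish on all blocks but its own. The $2^j$ subset sums then take only
two values at each coordinate of these blocks. This uses a fraction $Rj/(j-1)$ of the
coordinates, and other cubes can use the rest. If the cubes are glued at single
points along a tree, each one adds $2^j-1$ codewords to the list. Filling all
coordinates in this way gives $RL=(1-\frac1j)(2^j-1)$ and total agreement $2^j$, a
vertex of $\Phi$.

\paragraph{Weights on directions.}
For the converse, we model a list of $L+1$ codewords by a set $X$ in an $\F_2$-space
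$V$. Coordinate $i$ gives a subspace $W_i$, and the agreeing points lie in two cosets
of $W_i$. The code guarantees that each direction lies in at most about $Rn$ of the
$W_i$, and similarly for subspaces. We distribute a total weight of $L$ over the
directions of $V$ so that $W_i$ receives at least $\Phi^{-1}(T_i)$, where $T_i$ is the
number of agreeing points. Summing over $i$ gives the theorem.

Suppose first that $X$ is a family of sets closed under taking subsets. Let each
nonempty set split one unit among its elements, so that the totals are as balanced as
possible. A subfamily with $T$ members passes at least $T-1$ to the elements it
involves, and $W_i$ misses only one of them. That element could be heavy. But only
$2^r$ sets live on the $r$ heaviest elements, and all other sets pay lighter ones.
Balancing these two effects gives $\Phi^{-1}(T)$. For a general $X$, we replace
sets by lowest-degree terms in an exterior algebra.

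\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cubes} proves the inequality
for point sets, and Section~\ref{sec:codes} applies it to codes.
Section~\ref{sec:lower} gives the matching constructions.

\section{Preliminaries}\label{sec:prelim}

Write $x_+=\max\{x,0\}$, and let $\K$ be the algebraic closure of $\F_2$. For an
$\F_2$-space $E$, write $E_\K=E\otimes\K$.

\subsection{The Functions $\varphi_v$ and $\Phi_v$}

Fix an integer $v\ge1$. For integers $j\ge v$ put
\[
x_j=\Big(1-\frac vj\Big)(2^j-1),
\]
so that $0=x_v<x_{v+1}<\cdots$. Let $\varphi_v:[0,\infty)\to[0,\infty)$ be zero on
$[0,2^v]$, satisfy $\varphi_v(2^j)=x_j$ for $j\ge v$, and be linear between these points.
Let $\Phi_v$ be the inverse of its restriction to $[2^v,\infty)$. Then $\Phi_1=\Phi$.

The function $\varphi_v$ is convex. Indeed,
$(2^j-1)/j=\ln2\int_0^12^{jy}\,dy$, so its slope on $[2^j,2^{j+1}]$ is
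\[
1-v\ln2\int_0^1(2^y-1)\,2^{-j(1-y)}\,dy .
\]
This increases with $j$, and it is positive because $x_{j+1}>x_j$.

For a linear code $\cC$ in characteristic two, define $A_{L,v}(\cC)$ like $A_L(\cC)$,
but with input lists that are affine $\F_2$-subspaces of dimension at most $v$. Thus
$A_{L,1}=A_L$.

\subsection{Folded RS Codes}

Let $\gamma$ generate $\F_q^*$, let $k\le sn<q$, and suppose that the elements
$\gamma^a\alpha_i$, for $0\le a<s$ and $i\in[n]$, are distinct. The \emph{$s$-folded RS
code} has one codeword for each $f\in\F_q[x]$ of degree less than $k$. Its $i$th symbol
is $(f(\alpha_i),f(\gamma\alpha_i),\dots,f(\gamma^{s-1}\alpha_i))$. The rate is $k/(sn)$.

\begin{lemma}[{\cite{GK16}; see also \cite[Corollary 2.5]{CCSZ26}}]\label{lem:gk}
If $M$ is an $\F_q$-subspace of this code of dimension $r$, with $1\le r\le s$, then
\[
\sum_{i=1}^n\dim\{c\in M:c(i)=0\}\le\frac{r(k-1)}{s-r+1}.
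\]
\end{lemma}

\section{An Inequality for Point Sets over $\F_2$}\label{sec:cubes}

This section contains our main technical result. It does not mention codes.

\begin{theorem}\label{thm:cubes}
Let $V$ be a finite-dimensional $\F_2$-space, and let $X\subseteq V$ be nonempty. Let
$W_1,\dots,W_n$ be subspaces satisfying
\begin{equation}\label{eq:sparse}
\sum_{i=1}^n\dim(W_i\cap U)\le\kappa\dim U\qquad\text{for every subspace }U\subseteq V.
\end{equation}
For each $i$, let $Z_i\supseteq W_i$ be a subspace with $\dim Z_i/W_i\le v$, and let
$Y_i\subseteq X$ be contained in a coset of $Z_i$. Then
\[
\sum_{i=1}^n\varphi_v(|Y_i|)\le\kappa\,(|X|-1).
\]
\end{theorem}

We first attach to $X$ a function on subspaces. If $X\subseteq\F_2^d$ is closed under
taking subsets, its value on a coordinate subspace $U$ is the number of nonzero points
of $X$ in $U$. In general it also detects points in the other cosets of $U$.

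\begin{lemma}\label{lem:f}
There is a nondecreasing function $f$ on the subspaces of $V$ such that:
\begin{enumerate}[(i)]
\item $f(0)=0$ and $f(V)=|X|-1$;
\item $f(U)+f(U')\le f(U\cap U')+f(U+U')$ for all $U,U'$;
\item if $Y\subseteq X$ lies in a coset of $Z$, then
$f(Z)-f(Z')\ge|Y|-2^{\dim Z'}$ for every subspace $Z'\subseteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $V$ with $\F_2^d$, and consider the graded algebra
\[
\Lambda=\F_2[y_1,\dots,y_d]/(y_1^2,\dots,y_d^2).
\]
For $u\in V$ put $\hat u=\sum_au_ay_a$. Every $\hat u$ has square zero, so a change of
basis of $V$ induces an automorphism of $\Lambda$. For a subspace $U$, let $\Lambda(U)$ be
the subalgebra generated by $1$ and the $\hat u$ with $u\in U$. If $u_1,\dots,u_r$ is a
basis of $U$, the $2^r$ products $\prod_{a\in S}\hat u_a$, for $S\subseteq[r]$, form a basis
of $\Lambda(U)$. Choosing a basis of $V$ adapted to both $U$ and $U'$ shows that
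\begin{equation}\label{eq:cap}
\Lambda(U)\cap\Lambda(U')=\Lambda(U\cap U').
\end{equation}

For a subspace $B\subseteq\Lambda$, let $\low(B)$ be the span of the lowest-degree
homogeneous components of its nonzero elements. This operation preserves inclusions.
It also preserves dimension: the degree-$a$ part of $\low(B)$ is isomorphic to
$B_a/B_{a+1}$, where $B_a$ consists of the elements of $B$ with no term of degree below $a$.

For $x\in V$ put $e(x)=\prod_{a:\,x_a=1}(1+y_a)$. These elements are linearly
independent, since their top-degree monomials are distinct. As $(1+y_a)^2=1$, we have
$e(x+x')=e(x)e(x')$. Also $e(x)=1+\hat x+(\text{terms of higher degree})$.

We claim that
\begin{equation}\label{eq:coset}
\low\big(\spn e(x+Z)\big)=\Lambda(Z)\qquad\text{for every coset }x+Z.
\end{equation}
Let $z_1,\dots,z_r$ be a basis of $Z$. For $S\subseteq[r]$, the element
$e(x)\prod_{a\in S}(e(z_a)+1)$ lies in $\spn e(x+Z)$, and its lowest-degree component
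is $\prod_{a\in S}\hat z_a$. So the left side of \eqref{eq:coset} contains the right
side, and both have dimension $2^r$.

For $Y\subseteq X$ let $A_Y=\low(\spn e(Y))$. This is a subspace of $A_X$ of dimension
$|Y|$. Define
\[
f(U)=\dim\big(A_X\cap\Lambda(U)\big)-1.
\]
This is nondecreasing. Since $1\in A_X$, property (i) holds. By \eqref{eq:cap}, the
spaces $A_X\cap\Lambda(U)$ and $A_X\cap\Lambda(U')$ intersect in $A_X\cap\Lambda(U\cap U')$.
Their sum lies in $A_X\cap\Lambda(U+U')$, which gives (ii). For (iii),
\eqref{eq:coset} shows that $A_Y\subseteq A_X\cap\Lambda(Z)$. Hence
\[
f(Z)-f(Z')=\dim\frac{A_X\cap\Lambda(Z)}{A_X\cap\Lambda(Z')}
\ge\dim\frac{A_Y}{A_Y\cap\Lambda(Z')}\ge|Y|-2^{\dim Z'}.\qedhere
\]
\end{proof}

Next we use $f$ to assign weights. Set $U_0=0$. As long as $U_{s-1}\ne V$, choose
$U_s\supsetneq U_{s-1}$ to maximize
\[
\lambda_s=\frac{f(U_s)-f(U_{s-1})}{\dim U_s-\dim U_{s-1}}.
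\]
This gives a chain $U_0\subsetneq\dots\subsetneq U_m=V$ with
$\lambda_1\ge\dots\ge\lambda_m\ge0$. Indeed, if $\lambda_{s+1}>\lambda_s$, then $U_{s+1}$ would have
been a better choice than $U_s$. Put $\lambda_{m+1}=0$, and define the \emph{weight} of a
subspace $W$ by
\[
\lambda(W)=\sum_{s=1}^m(\lambda_s-\lambda_{s+1})\dim(W\cap U_s).
\]
Summation by parts gives $\lambda(V)=f(V)-f(0)=|X|-1$.

\begin{claim}\label{cl:weight}
If $Y\subseteq X$ lies in a coset of $Z$, and $W\subseteq Z$ has codimension at most $v$,
then $\lambda(W)\ge\varphi_v(|Y|)$.
\end{claim}

\begin{proof}
Let $T=|Y|$. We may assume that $T>2^v$, and so $\dim Z>v$. Put $d_s=\dim(Z\cap U_s)$,
and for real $r\in[0,\dim Z]$ define
\[
G(r)=\sum_{s=1}^m(\lambda_s-\lambda_{s+1})(d_s-r)_+ .
\]
Since $\dim(W\cap U_s)\ge(d_s-v)_+$, we have $\lambda(W)\ge G(v)$. The function $G$ is
nonnegative, and it is linear between consecutive points of
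$0=d_0\le d_1\le\dots\le d_m=\dim Z$.

We bound $G$ at these points. By Lemma~\ref{lem:f}(ii) and the choice of $U_s$,
\[
f(Z\cap U_s)-f(Z\cap U_{s-1})
\le f\big((Z\cap U_s)+U_{s-1}\big)-f(U_{s-1})\le\lambda_s(d_s-d_{s-1}).
\]
Summing over the indices greater than $s$ and using Lemma~\ref{lem:f}(iii), we get
\begin{equation}\label{eq:G}
G(d_s)=\sum_{a>s}\lambda_a(d_a-d_{a-1})\ge f(Z)-f(Z\cap U_s)\ge T-2^{d_s}
\qquad(0\le s\le m).
\end{equation}

Write $T=(1-\tau)2^j+\tau2^{j+1}$ with $j\ge v$ and $0\le\tau\le1$. Consider the
affine function
\[
h(r)=(1-\tau)(2^j-1)\Big(1-\frac rj\Big)+\tau(2^{j+1}-1)\Big(1-\frac r{j+1}\Big),
\]
which has $h(v)=\varphi_v(T)$. For $0\le r\le j$, convexity of $2^r$ gives
$(2^j-1)(1-r/j)\le2^j-2^r$, and likewise with $j+1$ in place of $j$. Thus
$h(r)\le T-2^r$ in this range. For $r\ge j+1$ we have $h(r)\le0$. Each $d_s$ is an
integer, so \eqref{eq:G} and $G\ge0$ give $G(d_s)\ge h(d_s)$ for all $s$. By linearity
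between these points, $G\ge h$ on $[0,\dim Z]$. Therefore
$\lambda(W)\ge G(v)\ge h(v)=\varphi_v(T)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cubes}}]
The coefficients $\lambda_s-\lambda_{s+1}$ are nonnegative. By Claim~\ref{cl:weight} and
\eqref{eq:sparse} applied to each $U_s$,
\[
\sum_{i=1}^n\varphi_v(|Y_i|)\le\sum_{i=1}^n\lambda(W_i)
\le\kappa\sum_{s=1}^m(\lambda_s-\lambda_{s+1})\dim U_s=\kappa\lambda(V)=\kappa(|X|-1).\qedhere
\]
\end{proof}

\section{List-Recovery of RS Codes: Proof of the Main Theorem}\label{sec:codes}

Theorem~\ref{thm:main} is the case $v=1$ of the following statement.

\begin{theorem}\label{thm:affine}
Let $L,v\ge1$, and let $q$ be a power of two.
\begin{enumerate}[(a)]
\item With probability at least $1-\big(n^2+k^2L(2^v+1)^{(L+1)n}\big)/q$, uniform and
independent points $\alpha_1,\dots,\alpha_n\in\F_q$ are distinct and define an $[n,k]$ RS
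code $\cC$ with $A_{L,v}(\cC)\le\Phi_v\big((k+L)L/n\big)$.
\item Every $s$-folded RS code $\cC$ over $\F_q$ of rate $R$, with $s\ge L$, satisfies
$A_{L,v}(\cC)\le\Phi_v\big(\frac{s}{s-L+1}RL\big)$.
\end{enumerate}
\end{theorem}

\subsection{Patterns and Their Dense Parts}

Let $t=L+1$. A \emph{pattern} consists of sets $Y_1,\dots,Y_n\subseteq[t]$ and labelings
$\sigma_i:Y_i\to\F_2^v$. There are $(2^v+1)^{tn}$ patterns. Let $V^0\subseteq\F_2^t$ be the
space of vectors of even weight, which has dimension $L$. For a pattern, define
\[
Z_i^0=\{u\in V^0:\operatorname{supp}u\subseteq Y_i\},\qquad
W_i^0=\Big\{u\in Z_i^0:\sum_{x\in Y_i}u_x\sigma_i(x)=0\Big\}.
\]
Then $\dim Z_i^0/W_i^0\le v$.

Fix $\kappa>0$. For $\K$-subspaces $U\subseteq V^0_\K$, put
\[
D(U)=\sum_{i=1}^n\dim\big((W_i^0)_\K\cap U\big)-\kappa\dim U.
\]
We have $D(U)+D(U')\le D(U\cap U')+D(U+U')$. So the maximizers of $D$ are closed under
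sums, and there is a unique largest one. The coordinatewise Frobenius map preserves
$D$, so it fixes this maximizer. The reduced row echelon basis of the maximizer
therefore has entries in $\F_2$. Hence it equals $E_\K$ for a subspace $E\subseteq V^0$.

We call $E$, together with the subspaces $E_i=W_i^0\cap E$, the \emph{$\kappa$-dense part}
of the pattern. Maximality has two consequences:
\begin{align}
\sum_{i=1}^n\Big(\dim E_i-\dim\big((E_i)_\K\cap U\big)\Big)&\ge\kappa(\dim E-\dim U)
&&\text{for $\K$-subspaces }U\subseteq E_\K,\label{eq:dense}\\
\sum_{i=1}^n\Big(\dim(W_i^0\cap U)-\dim E_i\Big)&\le\kappa(\dim U-\dim E)
&&\text{for $\F_2$-subspaces }U\supseteq E.\label{eq:quot}
\end{align}

\begin{definition}
A linear code $\cC$ in characteristic two is \emph{$\kappa$-good} (for the given $L$ and
$v$) if the following holds for the $\kappa$-dense part of every pattern. The only
$\F_2$-linear map $\pi:E\to\cC$ with $\pi(u)(i)=0$ for all $i\in[n]$ and $u\in E_i$ is
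the zero map.
\end{definition}

\begin{proposition}\label{prop:good}
If $\cC$ is $\kappa$-good, then $A_{L,v}(\cC)\le\Phi_v(\kappa L/n)$.
\end{proposition}

\begin{proof}
Let $c_1,\dots,c_t$ be distinct codewords, and let $S_i$ be affine lists of dimension
at most $v$. Put $Y_i=\{x:c_x(i)\in S_i\}$. Write $S_i=\beta_i+\theta_i(\F_2^v)$ with
$\theta_i$ an $\F_2$-linear map, and choose labels with
$c_x(i)=\beta_i+\theta_i(\sigma_i(x))$ for $x\in Y_i$. This defines a pattern.

Define $\pi:V^0\to\cC$ by $\pi(u)=\sum_xu_xc_x$. If $u\in W_i^0$, then $u$ has even weight
and $\sum_xu_x\sigma_i(x)=0$, so $\pi(u)(i)=0$. Since $\cC$ is $\kappa$-good, $\pi$ vanishes
on $E$ and factors through $V=V^0/E$.

Let $p_x\in V$ be the image of $\mathbf e_x+\mathbf e_1$, where the $\mathbf e_x$ are the
standard basis vectors of $\F_2^t$. The points $p_x$ are distinct, because
$\pi(p_x)=c_x+c_1$. Let $W_i$ and $Z_i$ be the images of $W_i^0$ and $Z_i^0$ in $V$. Then
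$\dim Z_i/W_i\le v$, and the points $p_x$ with $x\in Y_i$ lie in one coset of $Z_i$. For
$U\supseteq E$ we have $\dim(W_i\cap(U/E))=\dim(W_i^0\cap U)-\dim E_i$, so \eqref{eq:quot}
is exactly \eqref{eq:sparse}.

Apply Theorem~\ref{thm:cubes} to $X=\{p_1,\dots,p_t\}$. By convexity of $\varphi_v$,
\[
\varphi_v\Big(\frac1n\sum_i|Y_i|\Big)\le\frac1n\sum_i\varphi_v(|Y_i|)\le\frac{\kappa L}{n}.
\]
The sum of the agreements is $\frac1n\sum_i|Y_i|$, so it is at most $\Phi_v(\kappa L/n)$.
\end{proof}

\subsection{A Nonsingularity Lemma}

The next lemma plays the role that the nonsingularity of intersection matrices plays
in \cite{GLSTW24}. Let $z=(z_1,\dots,z_n)$ and $\xi$ be variables.

\begin{lemma}\label{lem:generic}
Let $(E;E_1,\dots,E_n)$ be the $(k+L)$-dense part of a pattern. Suppose that $\pi$ is an
$\F_2$-linear map from $E$ to the polynomials in $\K(z)[\xi]$ of degree less than $k$,
and that
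\begin{equation}\label{eq:constraint}
\pi(u)(z_i)=0\qquad\text{for all }u\in E_i
\end{equation}
holds for every $i\in[n]$. Then $\pi=0$.
\end{lemma}

\begin{proof}
Let $d=\dim E\le L$. Fix a basis of $E$, and view such maps as vectors of $d$
polynomials. For $I\subseteq[n]$, let $P_I$ be the $\K(z)$-space of these vectors that
satisfy \eqref{eq:constraint} for all $i\notin I$. Let $M_I\subseteq\K(z,\xi)^d$ be its span
over $\K(z,\xi)$. Both spaces have bases that do not involve the $z_i$ with $i\in I$.

Suppose that $P_\emptyset\ne0$. Starting from $I=\emptyset$, add an element to $I$ whenever
this enlarges $M_I$. We end with a space $M=M_I$ of some dimension $r\ge1$, such that
$|I|\le r-1$ and $M_{I\cup\{i\}}=M$ for every $i\in[n]$. The reduced row echelon basis of
$M$ is unique, so it involves no $z_i$ at all. Its entries therefore lie in $\K(\xi)$.
Let $r_i\le r$ be the rank of the natural pairing between $M$ and $E_i$.

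Let $Q$ be the $\K(z)$-space of vectors in $M$ whose entries are polynomials in $\xi$ of
degree less than $k$. It is defined by linear equations over $\K$. A vector of $M$ is
determined by its $r$ pivot entries, so $\dim Q\le kr$. Impose the constraints
\eqref{eq:constraint} for $i\notin I$ on $Q$, one at a time. The final space is $P_I$, so
every intermediate space spans $M$.

Just before constraint $i$ is imposed, the current space has a basis $(\pi_a)$ that
does not involve $z_i$. Let $(u_b)$ be a basis of $E_i$. The matrix of polynomials
$(\pi_a(u_b))$ has rank $r_i$, because the $\pi_a$ span $M$. Replacing $\xi$ by the new
variable $z_i$ does not change this rank. Hence constraint $i$ lowers the dimension by
exactly $r_i$. We conclude that $\sum_{i\notin I}r_i\le kr$, and so
\begin{equation}\label{eq:small}
\sum_{i=1}^nr_i\le kr+(r-1)r<(k+L)r.
\end{equation}

Now substitute an element of $\K$ for $\xi$ in the echelon basis of $M$. For all but
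finitely many choices, we obtain an $r$-dimensional space of linear forms on $E_\K$ whose
pairing with each $E_i$ still has rank $r_i$. Its common kernel $U$ has codimension $r$,
and $\dim E_i-\dim((E_i)_\K\cap U)=r_i$. So \eqref{eq:dense} gives $\sum_ir_i\ge(k+L)r$,
contradicting \eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}

\begin{proof}[Proof of (a)]
Take $\kappa=k+L$, and fix a pattern with $d=\dim E\ge1$. The constraints
\eqref{eq:constraint} form a linear system in the $kd$ coefficients of $\pi$. The entries
of its matrix lie in $\F_2[z]$ and have degree less than $k$. By Lemma~\ref{lem:generic},
the matrix has a nonzero $kd\times kd$ minor, whose degree is at most $k^2L$. By the
Schwartz--Zippel lemma, this minor vanishes at $(\alpha_1,\dots,\alpha_n)$ with probability
at most $k^2L/q$. If it does not vanish, then $\pi=0$ is the only solution over $\F_q$.

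Two evaluation points coincide with probability at most $n^2/q$. A union bound over
the patterns shows that, with the stated probability, the points are distinct and
$\cC$ is $(k+L)$-good. Now apply Proposition~\ref{prop:good}.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\kappa=k/(s-L+1)$, so that $\kappa/n=\frac{s}{s-L+1}R$. Suppose that a nonzero map
$\pi:E\to\cC$ shows that $\cC$ is not $\kappa$-good. Extend it $\F_q$-linearly to
$E\otimes\F_q$. Its image $M$ has dimension $r$ with $1\le r\le L$. Apply \eqref{eq:dense}
to the $\K$-span of its kernel. This gives
\[
\sum_{i=1}^n\dim\{c\in M:c(i)=0\}\ge\sum_{i=1}^n\dim\pi(E_i\otimes\F_q)
\ge\kappa r>\frac{r(k-1)}{s-r+1},
\]
contradicting Lemma~\ref{lem:gk}. So $\cC$ is $\kappa$-good, and
Proposition~\ref{prop:good} applies.
\end{proof}

\section{Optimality: Trees of Cubes}\label{sec:lower}

Throughout this section, $R\in(0,1)$, $v$, and $L$ are fixed, $n$ is large, and implied
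constants may depend on $R,v,L$. The code $\cC\subseteq(\F_q^s)^n$ is linear of rate at
least $R$. For $j>v$ put
\[
p(j)=\frac{Rj}{j-v},\qquad\text{so that}\qquad p(j)\le(v+1)R
\quad\text{and}\quad p(j)\,x_j=R(2^j-1).
\]
A \emph{$j$-cube} is a set of the form $\{c+\sum_{a\in S}g_a:S\subseteq[j]\}$, where
$c,g_1,\dots,g_j\in\cC$ and the $g_a$ are linearly independent over $\F_q$. At each
coordinate, its symbols form a set of size at most $2^j$. For even $q$, that set is an
affine $\F_2$-subspace of dimension at most $j$.

\begin{lemma}\label{lem:tree}
Let $j_1,\dots,j_N>v$ satisfy $\sum_r(2^{j_r}-1)\le L$ and $\sum_rp(j_r)\le1$, where
$N\ge1$. There are $j_r$-cubes $Q_r\subseteq\cC$ and disjoint sets $B_r\subseteq[n]$ such
that:
\begin{enumerate}[(i)]
\item $|\bigcup_rQ_r|=1+\sum_r(2^{j_r}-1)$, and no codeword lies in more than two cubes;
\item $|B_r|=p(j_r)n-O(1)$;
\item at each $i\in B_r$, the symbols of $Q_r$ are those of some $v$-cube.
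\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lfloor Rn\rfloor-L$. For each $r$ and each $a\in\mathbb Z/j_r\mathbb Z$, choose a
block $B_{r,a}$ of $\lfloor m/(j_r-v)\rfloor$ coordinates. Since $\sum_rp(j_r)\le1$, the
blocks can be chosen disjoint. Let $B_r=\bigcup_aB_{r,a}$, so that (ii) holds.

Choose a codeword $g_{r,a}$ that vanishes on all blocks of $B_r$ except possibly
$B_{r,a},\dots,B_{r,a+v-1}$. This prescribes at most $m$ zero symbols, so the possible
choices form a space of dimension at least $Rsn-sm\ge L$. We need only
$\sum_rj_r\le L$ codewords, so we can choose all the $g_{r,a}$ linearly independent.

Let $Q_r$ be the cube with directions $g_{r,a}$ and base point
$\sum_{r'<r}\sum_ag_{r',a}$. By independence, consecutive cubes share exactly one point
and other pairs are disjoint. This gives (i). At a coordinate of $B_r$, all but $v$
directions of $Q_r$ vanish, which gives (iii).
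\end{proof}

\subsection{The Average Radius}

\begin{theorem}\label{thm:affine-lower}
Let $L\ge2^v-1$, and write $RL=(1-\tau)x_j+\tau x_{j+1}$ with $j\ge v$ and $0\le\tau\le1$.
There are $L+1$ distinct codewords of $\cC$, and input lists of size at most $2^v$, for
which the sum of the agreements is at least
\[
\big(1-3(v+1)R\big)\,\Phi_v(RL)-O(1/n).
\]
The factor $1-3(v+1)R$ can be omitted if $\tau/p(j+1)$ is an integer and, when $j>v$, so
is $(1-\tau)/p(j)$. For even $q$, the lists can be taken to be affine $\F_2$-subspaces.
\end{theorem}

\begin{proof}
Let $b=\lfloor\tau/p(j+1)\rfloor$. Let $a=\lfloor(1-\tau)/p(j)\rfloor$ if $j>v$. If $j=v$,
let $a=0$ and omit all terms containing $a$ below. Then $a\,p(j)+b\,p(j+1)\le1$, and
\[
a(2^j-1)+b(2^{j+1}-1)\le\frac{(1-\tau)x_j+\tau x_{j+1}}{R}=L.
\]
Apply Lemma~\ref{lem:tree} with $a$ cubes of dimension $j$ and $b$ cubes of dimension
$j+1$. If $a=b=0$, take a single $v$-cube instead. Add arbitrary codewords to reach a
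total of $L+1$.

For $i\in B_r$, let $S_i$ be the set of symbols of $Q_r$. At all remaining coordinates,
use the symbols of one fixed $v$-cube among our codewords. The sum of the agreements is
at least
\begin{equation}\label{eq:sum}
2^v+a\,p(j)(2^j-2^v)+b\,p(j+1)(2^{j+1}-2^v)-O(1/n).
\end{equation}
On the other hand,
\[
\Phi_v(RL)=2^v+(1-\tau)(2^j-2^v)+\tau(2^{j+1}-2^v).
\]
If no rounding took place, this is the main term of \eqref{eq:sum}. In general,
rounding loses at most $(v+1)R\,(2^j+2^{j+1})\le3(v+1)R\,\Phi_v(RL)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $v=1$ in Theorem~\ref{thm:affine-lower}, and check the integrality condition at
aligned pairs. If $3\mid L$ and $RL\le\frac32$, then $j=1$, $\tau=\frac23RL$, and
$\tau/p(2)=L/3$. For the other aligned pairs, $a\,p(j)+b\,p(j+1)=1$ and
$a\,p(j)x_j+b\,p(j+1)x_{j+1}=RL$. So we may take $\tau=b\,p(j+1)$, and the two quotients
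are $b$ and $a$.
\end{proof}

\subsection{The Ordinary Radius}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ordinary}}]
Theorem~\ref{thm:main}(a), with $k=\lceil Rn\rceil$ and $q$ large, gives
$\rho^*(R,L)\ge1-\Phi(RL)/(L+1)$ in both parts. We have $\Phi(RL)=2+\frac43RL$ in (a), and
$\Phi(RL)=2^j$ in (b). It remains to bound $\rho^*$ from above. Take $v=1$.

For (b), apply Lemma~\ref{lem:tree} with $N$ cubes of dimension $j$, and use the symbols
of $Q_r$ on $B_r$. Here $p(j)=1/N$. So all $L+1$ codewords have agreement at least
$1/N-O(1/n)$, and $1/N=(2^j-1)/L$.

For (a), write $L=3N$, so that $R\le1/(4N+2)$. Apply Lemma~\ref{lem:tree} with $N$ cubes
of dimension two, for which $p(2)=2R$, and again use the symbols of $Q_r$ on $B_r$. A
codeword $c$ that lies in $d_c\in\{1,2\}$ cubes gets agreement at least $2Rd_c-O(1/n)$ from
these coordinates. A fraction at least $p_0=1-2NR$ of the coordinates remains. At each of
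them, the input list can cover any two codewords.

Our target is agreement $\mu=(2+4NR)/(3N+1)$ for every codeword. The deficits
$\Delta_c=\mu-2Rd_c$ sum to $2p_0$, because $\sum_cd_c=4N$. They are nonnegative, because
$\mu\ge4R$ is equivalent to $R\le1/(4N+2)$. They are at most $p_0$, because the
inequality $\mu-2R\le p_0$ is linear in $R$ and holds at $R=0$ and at $R=1/(4N+2)$.

Thus the vector $(\Delta_c/p_0)_c$ has entries in $[0,1]$ that sum to two. Such a vector
is a convex combination of indicator vectors of pairs. Assign pairs to the remaining
coordinates in these proportions. Every one of the $L+1$ codewords now has agreement at
least $\mu-O(1/n)$. Hence $\rho^*(R,L)\le1-\mu$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rate}}]
Let $T=2+2\delta$, so that $\eps(L+1)\ge T$ and $\eps L\to T$ as $\eps\to0$. Fix $x>0$ and
put $R=x/L$. If $\Phi(x)<T$, then Theorem~\ref{thm:main}(a) gives long RS codes of rate at
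least $R$ with $A_L<\eps(L+1)$. If $\Phi(x)>T$, then $(1-6R)\Phi(x)>\eps(L+1)$ for small
$\eps$, and Theorem~\ref{thm:lower} excludes all long linear codes of rate at least $R$.
So the supremum is $(\Phi^{-1}(T)+o(1))/L$, which is the stated value. For $\delta\le1$ we
have $\Phi^{-1}(T)=\frac32\delta$.

For ordinary list-recovery with $\delta<\frac12$, only the impossibility needs proof. Fix
$x$ with $\frac32\delta<x<\frac34$, and let $L'$ be the least multiple of three with
$L'\ge L$. For small $\eps$, Theorem~\ref{thm:ordinary}(a) applies to $(R,L')$ and gives
$\rho^*(R,L)\le\rho^*(R,L')<1-\eps$.
\end{proof}

\section{Future Directions and Open Questions}

We have found the average-radius trade-off of low-rate linear codes for input lists of
size two, and RS codes in characteristic two attain it. Three questions remain.

\paragraph{Are affine lists the worst lists?}
The lower bound in Theorem~\ref{thm:affine-lower} applies to arbitrary lists of size
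$2^v$. Our upper bound needs the lists to be affine, because Claim~\ref{cl:weight} pays
for the dimension of a list and not for its size. We expect that this makes no difference.

\begin{conjecture}
Theorem~\ref{thm:cubes} remains true if each $Y_i$ is only required to lie in a union of
$2^v$ cosets of $W_i$.
\end{conjecture}

\paragraph{What happens in odd characteristic?}
Lemma~\ref{lem:f}(iii) uses the fact that $\Lambda(Z')$ has dimension $2^{\dim Z'}$. We do
not know whether RS codes over large prime fields also attain $\Phi$.

\paragraph{The ordinary radius at higher rates.}
A codeword shared by two cubes has more agreement than the others. The proof of
Theorem~\ref{thm:ordinary}(a) corrects this imbalance using spare coordinates, but in
general there are too few of them. It is open what replaces $\Phi$ for the ordinary
radius beyond that range.

\end{document}
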